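# The Variance Threshold of Gaussian Initializations in Deep Variational Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Narrow Gaussian initializations are a standard remedy for vanishing gradients in deep variational quantum circuits. For depth $L$ and a Pauli observable of weight $S$, Zhang, Liu, Hsieh and Tao showed that the variance $\gamma^2=\Theta(1/(SL))$ gives an expected squared gradient norm of roughly $(SL)^{-S}$ or more. Later work raised this bound to a constant. We determine how far the variance can be increased when the mean of the Gaussian is chosen freely. For deep hardware-efficient circuits on a connected $N$-qubit graph of bounded degree, we construct means with expected squared gradient norm $\Omega(\min\{L,\gamma^{-2}\})$ for all $\gamma^2\le c\log N/L$. Neither the bound nor the variance depends on $S$. Conversely, at polynomial depth, the gradient falls below any prescribed inverse polynomial once $\gamma^2\ge C\log N/L$, for every mean, input state and bounded observable. The converse holds when every qubit is near one of odd degree, as on cubic graphs and the heavy-hex lattice. On the remaining graphs we prove it with $\log^2N$ in place of $\log N$.

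## 1 Introduction

A variational quantum algorithm (VQA) minimizes an expectation value over the parameters of a circuit. Its gradient is estimated from measurements, so it must be large enough to detect. Uniformly random parameters often fail this requirement, because deep circuits [2] and global observables [3] lead to exponentially small gradients. This is the barren plateau problem.

Zhang, Liu, Hsieh and Tao [1, Theorem 4.1] showed that a narrow distribution overcomes the effect of depth. They consider $L$ layers of single-qubit rotations and CZ gates, a Pauli observable whose support $T$ has size $S$, and independent parameters from $\mathcal N(0,\frac1{4S(L+2)})$. The loss $f$ then satisfies

$$\mathbb E\|\nabla f\|^2\ \ge\ \frac{L}{S^S(L+2)^{S+1}}\operatorname{Tr}[Z_T\rho_{\rm in}]^2, \tag{1}$$

where $Z_T$ is the product of $Z$ over $T$. Shi and Shang [5] shifted the angles of the last layer and obtained a constant bound for the all-zero input, with a variance of the same order.

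These results leave open whether the variance must decrease with $S$, and whether it can exceed the order $1/L$. We answer both questions. Our contributions are as follows.

- For every circuit covered by (1), a suitable mean gives the bound $L/8$ on computational basis inputs (Theorem 4.1). For bounded connectivity, the variance has the same order as in [1].
- When the CZ gates form a fixed connected graph of bounded degree and $L\ge CN^2$, the variance $1/L$ gives $\Omega(L)\operatorname{Tr}[Z_T\rho_{\rm in}]^2$ for every input and every $S\le N$ (Theorem 4.2).
- A mean that performs algorithmic cooling gives the bound $\Omega(\min\{L,\gamma^{-2}\})$ up to $\gamma^2=c\log N/L$ (Theorem 4.3).
- For $\gamma^2\ge C\log N/L$, no mean gives a large gradient, provided that vertices of odd degree occur throughout the graph (Theorem 4.4 and Corollary 4.5). Without this condition, for example on the ring, our two bounds on the threshold differ by a factor $\log N$.

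### 1.1 Related work

Wang, Qi, Ferrie and Dong [4] extended (1) to sums of Pauli strings under narrow uniform distributions. Their general bound is of order $L^{-S}$ per term, and they obtain a constant per term for $ZZ$ interactions. The closest lower bound to ours is that of Shi and Shang [5]. We borrow their use of the last layer to rotate the observable and to cancel cross terms between Pauli strings.

Constant partial derivatives are known for smaller angles. Park, Kang and Huh [6] obtain them when the gradient at zero is large. Meyer, Scala, Tacchino and Lucchi [7] obtain them by adding Clifford gates, with a variance below the inverse of the number of parameters. The general guarantees of [8, 9] also use variances of at most that order. Mhiri et al. [8] further show that barren plateaus persist on a range of constant-width patches for circuits with $O(N)$ parameters.

Averaging over Gaussian angles turns the circuit into a noisy one. Our use of majority votes against this noise comes from algorithmic cooling [10, 11] and noisy reversible computation [12]. Known noise bounds [12, 13] apply to the averaged gradient. They do not control $\mathbb E\|\nabla f\|^2$, since each sampled circuit is unitary.

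Our converse therefore follows the entropy of two copies of the state. LaRacuente [14] proved relative entropy decay at a size-independent rate for circuits of Haar-random gates, and such circuits form designs in logarithmic depth [15–17]. Yada et al. [18] compare non-Haar circuits with Haar circuits. In our setting only the single-qubit gates are random, they are close to arbitrary fixed gates, and we need a rate linear in $\gamma^2$. Vertices of even degree create an extra invariant two-copy state, similar to the one that obstructs shallow orthogonal and symplectic designs [19].

## 2 Notations and basic facts

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Rotations are $R_X(\theta)=e^{-i\theta X}$ and $R_Y(\theta)=e^{-i\theta Y}$, and global phases are ignored. The *weight* of a Pauli string is the size of its support. An observable is expanded in Pauli strings as $O=\sum_Po_PP$.

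For a graph $\Gamma$ on the qubits, $\Gamma(v)$ is the set of neighbors of $v$, and $\Gamma[v]=\Gamma(v)\cup\{v\}$ is the *star* of $v$. Positive constants $c,C$, and those hidden in $O(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on the degree bound $\Delta$.

The von Neumann entropy $\mathsf S$ and the relative entropy $D$ use natural logarithms. We use concavity of $\mathsf S$, data processing for $D$, and Pinsker's inequality $\|\alpha-\beta\|_1^2\le2D(\alpha\|\beta)$. Probability vectors satisfy $D(p\|q)\ge\sum_x(\sqrt{p_x}-\sqrt{q_x})^2$.

For a probability measure $\nu$, let $\nu[h]$ be the mean of $h$, and let $\operatorname{Ent}_\nu(h)=\nu[h\ln h]-\nu[h]\ln\nu[h]$. If $\nu\le b\nu'$, then $\operatorname{Ent}_\nu\le b\operatorname{Ent}_{\nu'}$ [22]. Under the uniform measure on $\{0,1\}^m$, Gross's inequality [21] states that

$$\operatorname{Ent}(F^2)\le\tfrac12\sum_{k}\mathbb E\big(F(x)-F(x^{(k)})\big)^2, \tag{2}$$

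where $x^{(k)}$ is $x$ with bit $k$ flipped.

## 3 Framework of Gaussian initialized VQAs

The loss is $f(\theta)=\operatorname{Tr}[OV(\theta)\rho_{\rm in}V(\theta)^\dagger]$. We write $f_P$ for the loss with $O=P$.

The *general circuit* is the one in [1, Theorem 4.1]:

$$V=R_Y(\theta_{L+2})R_X(\theta_{L+1})\,\mathrm{CZ}_LR_L\cdots\mathrm{CZ}_1R_1,\qquad R_\ell=\bigotimes_ve^{-i\theta_{\ell,v}G_{\ell,v}}. \tag{3}$$

Each $G_{\ell,v}$ is a single-qubit Hermitian unitary that anticommutes with $Z$, and each $\mathrm{CZ}_\ell$ is any product of CZ gates. The last two layers have one parameter per qubit each.

The *graph circuit* is the hardware-efficient ansatz

$$V=B_L\,\mathrm{CZ}\,B_{L-1}\cdots\mathrm{CZ}\,B_1,\qquad B_t=\bigotimes_vR_Y(\theta_{t,v,2})R_X(\theta_{t,v,1}). \tag{4}$$

Here $\mathrm{CZ}$ is the product of CZ gates over the edges of a connected graph $\Gamma$ with $N\ge2$ vertices and maximum degree at most $\Delta$. This is the case of (3) with $2L-2$ layers, alternating generators, and every other entangling layer empty.

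The parameters are independent, with $\theta_j\sim\mathcal N(\mu_j,\gamma^2)$. We call $\mu$ the *center*. Our lower bounds hold for the mean gradient, which suffices because $\mathbb E\|\nabla f\|^2\ge\|\mathbb E\nabla f\|^2$.

The variables $z_j=(\theta_j-\mu_j)/\gamma$ are orthonormal, and integration by parts gives $\mathbb E\,\partial_jf=\gamma^{-1}\mathbb E[z_jf]$. By Bessel's inequality, every center satisfies

$$\|\mathbb E\nabla f\|^2\le\|O\|^2/\gamma^2. \tag{5}$$

## 4 Theoretical results

We state three lower bounds and then the converse. The proofs are in the Appendix.

### 4.1 Arbitrary entangling layers

**Theorem 4.1.** *Consider the general circuit (3) with $L\ge4$ and a computational basis input. Let $\Gamma$ join two qubits if they share a CZ gate in some layer. Let $P$ be a Pauli string with support $T$ of size $S$, and let $v\in T$ have degree at most $\Delta$. If $\gamma^2\le\frac1{16(S+\Delta)(L+2)}$, then for every observable $O$ some center satisfies*

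$$\|\mathbb E\nabla f\|^2\ge\frac L8\,o_P^2. \tag{6}$$

*If several strings meet these conditions with pairwise disjoint sets $T\cup\Gamma(v)$, then one center attains the sum of their bounds.*

The center keeps one qubit of the evolved observable in the $XY$ plane. A constant fraction of the rotations on that qubit then have derivatives of constant size.

### 4.2 Connected circuits with global observables

The factor $1/S$ in earlier variances arises because the evolved observable meets $S$ random gates in each layer. On a connected graph, the center can compress it to one or two qubits.

**Theorem 4.2.** *Consider the graph circuit (4). Let $\Lambda$ be a connected set of $n\ge2$ qubits, and let $L\ge Cn$. Let $P,Q$ be non-identity Pauli strings supported in $\Lambda$ whose weights have the same parity. For every $O$, $\rho_{\rm in}$ and $\gamma$, some center satisfies*

$$\|\mathbb E\nabla f\|^2\ge L\,e^{-C\gamma^2(L+n^2)}\,o_P^2\operatorname{Tr}[Q\rho_{\rm in}]^2. \tag{7}$$

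For comparison with (1), take $O=P$, $Q=Z_T$, $\gamma^2=1/L$ and $L\ge Cn^2$. The bound becomes $cL\operatorname{Tr}[Z_T\rho_{\rm in}]^2$. Taking $n=N$ covers every global observable. In contrast to the global result [1, Theorem 4.2], nothing is assumed about the gradient at zero.

### 4.3 Variances beyond $1/L$

The bound (7) decays exponentially in $\gamma^2L$, because each qubit of the averaged state loses its polarization. The register as a whole retains polarization for longer, and a short part of the circuit can collect it.

**Theorem 4.3.** *Consider the graph circuit (4) with input $|0\rangle^{\otimes N}$. Let $P\ne I$ be a Pauli string supported in a connected set of $n\ge C$ qubits, and let $L\ge n^3$. If $\gamma^2\le\frac{\ln n}{32L}$, then for every $O$ some center satisfies*

$$\|\mathbb E\nabla f\|^2\ge c\,o_P^2\min\{L,\gamma^{-2}\}. \tag{8}$$

For $O=P$ and $\gamma^2\ge1/L$, inequality (5) shows that (8) is optimal up to a constant factor. For $O=P$, the proof also gives $\Omega(\min\{L,\gamma^{-2}\})$ partial derivatives with means of constant size. Each is bounded by $2$, so $\|\nabla f\|^2$ reaches the order in (8) with constant probability.

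### 4.4 The variance threshold

Call $\Gamma$ *$d$-odd* if every vertex is within distance $d$ of a vertex of odd degree. Cubic graphs are $0$-odd, and the periodic heavy-hex lattice is $1$-odd.

**Theorem 4.4.** *Consider the graph circuit (4) with $0<\gamma\le1$. For every center, input state and observable,*

$$\operatorname{Var}f\le C\sqrt N\,\|O\|^2e^{-c\min\{\tau,N\}},\qquad \mathbb E\|\nabla f\|^2\le\frac{12NL}{\gamma^2}\operatorname{Var}f, \tag{9}$$

*where $\tau=\sqrt{\gamma^2L}$. If $\Gamma$ is $d$-odd, the same holds with $\tau=\gamma^2L$ and with constants that also depend on $d$.*

**Corollary 4.5.** *Fix $\Delta$, $d$ and $\alpha,\beta,\kappa>0$. There are constants $c,C$, depending on these numbers, such that the following holds for large $N$. Consider the graph circuit on a $d$-odd graph with $N^\alpha\le L\le N^\beta$ and input $|0\rangle^{\otimes N}$. Let $O\neq I$ be a Pauli string supported in a connected set of at most $L^{1/3}$ qubits.*

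1. *If $\gamma^2\le c\ln N/L$, some center has $\mathbb E\|\nabla f\|^2\ge cL/\ln N$.*
2. *If $C\ln N/L\le\gamma^2\le1$, every center has $\mathbb E\|\nabla f\|^2\le N^{-\kappa}$.*

*Without the $d$-odd assumption, item 1 is unchanged and item 2 holds with $\ln^2N$ in place of $\ln N$.*

For item 1, enlarge the connected set to $n=\min\{N,\lfloor L^{1/3}\rfloor\}$ qubits and apply Theorem 4.3. For item 2, note that $\gamma^{-2}\le L$, so the prefactors in (9) are polynomial in $N$. When $L\ge N^3$, the corollary covers every non-identity Pauli observable.

## 5 Examples

We evaluate the bounds in two cases, both with input $|0\rangle^{\otimes N}$. No numerical experiments are reported.

### 5.1 Heisenberg model

Let $O=\sum_{i<N}(X_iX_{i+1}+Y_iY_{i+1}+Z_iZ_{i+1})$, and let the CZ gates of (3) lie on a ring. The strings $Z_{3i-1}Z_{3i}$, with $v=3i-1$, satisfy the disjointness condition of Theorem 4.1. The variance $\frac1{64(L+2)}$ therefore gives $\mathbb E\|\nabla f\|^2\ge\lfloor N/3\rfloor L/8$. This is proportional to the number of parameters, while the bounds of [4, 5] are $O(N)$.

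### 5.2 A global observable

Let $O=X^{\otimes N}$, and take the graph circuit on a cubic graph with $L=N^3$. At variance $\Theta(N^{-4})$, inequality (1) gives $N^{-\Theta(N)}$ and [5] gives a constant. Theorem 4.3 gives $\Omega(N^3/\log N)$ at the variance $\ln N/(32N^3)$. If this variance is multiplied by a large enough constant, every center has $\mathbb E\|\nabla f\|^2\le1/N$.

## 6 Conclusions

With a suitable center, a Gaussian initialization gives a gradient that grows with the depth. In deep connected circuits, its variance need not depend on the weight of the observable. The largest usable variance is $\Theta(\log N/L)$ on $d$-odd graphs. On other graphs, including the ring, we have only placed it between the orders $\log N/L$ and $\log^2N/L$.

Our centers depend on a chosen term of the observable. As in [1], the bounds concern the initial gradient and do not imply convergence to a good minimum.

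# Appendix

Appendix A contains the lemmas. Appendices B–D prove the lower bounds and use only Lemmas A.1–A.3. Appendix E proves the converse from Lemmas A.4–A.9.

## A Technical lemmas

### Averaged gates and compression

Throughout, $\lambda=e^{-2\gamma^2}$. By independence, $\mathbb E\,\partial_jf$ is computed by passing the observable backward through the averaged gates, with gate $j$ differentiated.

**Lemma A.1.** *Let $G$ be a Hermitian unitary, $\theta\sim\mathcal N(\mu,\gamma^2)$ and $M(\theta)=e^{i\theta G}Me^{-i\theta G}$. If $M$ commutes with $G$, then $M(\theta)=M$. If they anticommute, then*

$$\mathbb EM(\theta)=\lambda(\cos2\mu\,M+\sin2\mu\,iGM),\qquad \mathbb EM'(\theta)=2\lambda(\cos2\mu\,iGM-\sin2\mu\,M).$$

*For every $M$, we have $\|\mathbb EM(\theta)-M(\mu)\|\le2\gamma^2\|M\|$.*

*Proof.* In the anticommuting case $M(\theta)=\cos2\theta\,M+\sin2\theta\,iGM$, and $\mathbb Ee^{2i\theta}=\lambda e^{2i\mu}$. In general, the anticommuting part $(M-GMG)/2$ has norm at most $\|M\|$, and $1-\lambda\le2\gamma^2$. ∎

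**Lemma A.2.** *For every center $\mu$ of (3) or (4), there is a center $\mu'$ such that*

$$\|\mathbb E_{\mu'}\nabla f\|^2\ge\sum_Po_P^2\|\mathbb E_\mu\nabla f_P\|^2.$$

*Proof.* Up to phases,

$$YR_Y(y)R_X(x)=R_Y(y+\tfrac\pi2)R_X(x),\qquad XR_Y(y)R_X(x)=R_Y(-y)R_X(x+\tfrac\pi2).$$

So multiplying $V$ on the left by a Pauli string $W$ amounts to shifting and reflecting its last angles. These changes preserve the variance and the norm of the mean gradient. Hence some center $\mu_W$ has

$$\|\mathbb E_{\mu_W}\nabla f\|^2=\Big\|\sum_P\chi_P(W)\,o_P\,\mathbb E_\mu\nabla f_P\Big\|^2,\qquad\text{where } WPW=\chi_P(W)P.$$

The signs $\chi_P(W)$ are orthonormal for uniformly random $W$. Averaging over $W$ proves the claim. ∎

In the graph circuit, call each factor $\mathrm{CZ}\,B_t$ a *block*. A block is *idle* if its center is zero. Fix a connected set $\Lambda$ of $n\ge2$ qubits, and let $\Lambda^+=\bigcup_{v\in\Lambda}\Gamma[v]$. A *move* is either a product of single-qubit unitaries on $\Lambda^+$, or a rotation $e^{-i\phi X_vZ_{\Gamma(v)}}$ with $v\in\Lambda$. The inverse of a move is a move.

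Every move is realized by the center of at most four blocks. Indeed, two blocks give $\mathrm{CZ}\,B'\,\mathrm{CZ}\,B$. With $B=I$ and $B'=R_X(\phi)$ on $v$, this is the second kind of move. With $B'=I$ it equals $B$, and two such layers give the first kind through Euler angles. For Clifford moves, all angles can be taken to be multiples of $\pi/4$. An operator supported in $\Lambda^+$ is again supported there after a move, and it stays within distance two of $\Lambda$ during the move.

**Lemma A.3.** *Let $a,b\in\Lambda$ be adjacent, and let $P\ne I$ be a Pauli string supported in $\Lambda$. There is a product $W$ of $O(n)$ Clifford moves such that $W^\dagger PW=\pm Z_a$ if $P$ has odd weight, and $W^\dagger PW=\pm Z_aZ_b$ otherwise.*

*Proof.* Take $v\in\Lambda$, and let $T$ be the part of the current support in $\Gamma[v]$. For $J\subseteq T$ of odd size, choose a Pauli string $G$ with support exactly $\Gamma[v]$. Let it agree with the current string on $T\setminus J$ and differ from it on $J$. The two strings anticommute. The gate $e^{-i\pi G/4}$ is a product of three Clifford moves, and conjugation by it multiplies the string by $G$ up to a phase. The support outside the star is unchanged, and

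$$T\ \longmapsto\ J\cup(\Gamma[v]\setminus T). \tag{10}$$

Two such steps give

$$T\ \longmapsto\ (T\setminus J)\cup J' \tag{11}$$

for any $J'\subseteq\Gamma[v]\setminus(T\setminus J)$ of odd size.

Let $w$ be a prescribed neighbor of $v$, and suppose $T\ne\emptyset$. If $|T|$ is odd, (11) turns $T$ into $\{v\}$. If $|T|$ is even, pick $u\in T\setminus\{v\}$. Then (11) turns $T$ into $\{v,u\}$, and a second application turns this into $\{v,w\}$.

Root a spanning tree of $\Lambda$ at $a$. Apply this operation at each $v\ne a$ in order of decreasing depth, with $w$ the parent of $v$, and skip $v$ when $T$ is empty. The operations at depth $j$ clear all vertices of depth $j+1$ and add only vertices of depths $j$ and $j-1$. At the end the support lies in $\Gamma[a]$. Apply the operation once more with $(v,w)=(a,b)$, and rotate the remaining letters to $Z$. ∎

### Entropy of two copies

A unitary $U$ acts on a two-copy state by $\omega\mapsto U^{\otimes2}\omega U^{\dagger\otimes2}$. For a compact group $\mathcal K$ of unitaries modulo phases, let $\mathcal P_{\mathcal K}$ be the average of this action, and put

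$$A_{\mathcal K}(\omega)=\mathsf S(\mathcal P_{\mathcal K}\omega)-\mathsf S(\omega)=D(\omega\|\mathcal P_{\mathcal K}\omega).$$

By concavity, $A_{\mathcal K}\le A_{\mathcal K'}$ when $\mathcal K\subseteq\mathcal K'$. By data processing,

$$A_{\mathcal K}(\Psi\omega)\le A_{\mathcal K}(\omega)\quad\text{for every channel $\Psi$ that commutes with $\mathcal P_{\mathcal K}$.} \tag{12}$$

Let $\mathcal K_v$ be the Clifford group of qubit $v$. It is a 2-design, so $\mathcal P_v:=\mathcal P_{\mathcal K_v}$ absorbs the action of every unitary on $v$, on either side.

Let $\mathcal H_v$ be the group generated by $\mathcal K_v'=\mathrm{CZ}\,\mathcal K_v\,\mathrm{CZ}$ and $\mathcal K''_v=\prod_{u\in\Gamma[v]}\mathcal K_u$. It is a group of Clifford gates on $\Gamma[v]$, so its order is bounded in terms of $\Delta$. It contains $e^{-i\pi G/4}$ for every Pauli string $G$ with support exactly $\Gamma[v]$.

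The next lemma uses the norm comparison method of Gao and Rouzé [20].

**Lemma A.4.** *If a finite group $\mathcal K$ is generated by subgroups $\mathcal L_1,\mathcal L_2$, then $A_{\mathcal K}\le8|\mathcal K|^3(A_{\mathcal L_1}+A_{\mathcal L_2})$.*

*Proof.* By continuity, assume $\omega>0$. For Hermitian $M$ and $\beta>0$, define

$$\|M\|_\beta^2=\int_0^\infty\operatorname{Tr}[M(\beta+s)^{-1}M(\beta+s)^{-1}]\,ds.$$

This expression is decreasing in $\beta$ and homogeneous of degree $-1$ in $\beta$. Taylor's formula gives

$$D(\alpha\|\beta)=\int_0^1(1-t)\|\alpha-\beta\|^2_{(1-t)\beta+t\alpha}\,dt.$$

Put $\bar\omega=\mathcal P_{\mathcal K}\omega$. We have $(1-t)\bar\omega+t\omega\ge(1-t)\bar\omega$, and both $\omega$ and $\mathcal P_{\mathcal L_i}\omega$ are at most $|\mathcal K|\bar\omega$. Therefore

$$A_{\mathcal K}(\omega)\le\|\omega-\bar\omega\|_{\bar\omega}^2,\qquad \|\omega-\mathcal P_{\mathcal L_i}\omega\|^2_{\bar\omega}\le2|\mathcal K|A_{\mathcal L_i}(\omega).$$

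The norm $\|\cdot\|_{\bar\omega}$ is $\mathcal K$-invariant, so an element of $\mathcal L_i$ displaces $\omega$ by at most $2\|\omega-\mathcal P_{\mathcal L_i}\omega\|_{\bar\omega}$. Every element of $\mathcal K$ is a product of at most $|\mathcal K|$ such elements. Thus $\|\omega-\bar\omega\|_{\bar\omega}\le2|\mathcal K|\max_i\|\omega-\mathcal P_{\mathcal L_i}\omega\|_{\bar\omega}$, which completes the proof. ∎

**Lemma A.5.** *Let $\Phi$ be the averaged two-copy action of $R_Y(\theta_2)R_X(\theta_1)$ on qubit $v$, with any center and $\gamma\le1$. Then*

$$A_{\mathcal K_v}(\omega)\le C\gamma^{-2}[\mathsf S(\Phi\omega)-\mathsf S(\omega)].$$

*Proof.* Write the gate as $R_Y(\mu_2)R_Y(\xi_2)R_X(\xi_1)R_X(\mu_1)$. The outer factors change neither $\mathsf S$ nor $A_{\mathcal K_v}$, so we may assume $\mu=0$.

For $G\in\{X,Y\}$, let $\mathcal U_G=\{e^{-i\xi G}:\xi\in\mathbb R\}$. Let $u_\xi$ be the action of $e^{-i\xi G}$, and let $\Phi_G=\mathbb Eu_\xi$. Then

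$$\mathsf S(\Phi_G\omega)-\mathsf S(\omega)=\mathbb E\,D(u_\xi\omega\|\Phi_G\omega).$$

Since $\Phi_G$ commutes with $u_\xi$, data processing shows that successive applications of $\Phi_G$ give nonincreasing entropy gains.

Take $k=\lceil\gamma^{-2}\rceil\le2\gamma^{-2}$. The angle in $\Phi_G^k$ has variance $s\ge1$. Modulo $\pi$, its density relative to the uniform law is $1+2\sum_{j\ge1}e^{-2j^2s}\cos2j\xi\ge\frac12$. Concavity gives $\mathsf S(\Phi_G^k\omega)-\mathsf S(\omega)\ge\frac12A_{\mathcal U_G}(\omega)$. Hence

$$\mathsf S(\Phi_G\omega)-\mathsf S(\omega)\ge\tfrac{\gamma^2}4A_{\mathcal U_G}(\omega). \tag{13}$$

Let $\omega'=\Phi_X\omega$, and let $h_X,h_Y$ be the entropy gains of the two gates. By (12) and (13), $A_{\mathcal U_G}(\omega')\le4h_G/\gamma^2$ for both choices of $G$. The gates $e^{-i\pi X/4}$ and $e^{-i\pi Y/4}$ generate $\mathcal K_v$. Lemma A.4, applied to their cyclic groups, gives $A_{\mathcal K_v}(\omega')\le C\gamma^{-2}(h_X+h_Y)$. Finally, $A_{\mathcal K_v}(\omega)=A_{\mathcal K_v}(\omega')+h_X$. ∎

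**Lemma A.6.** *Let $\rho_t$ be the random state after layer $B_t$ of (4), with $\rho_0=\rho_{\rm in}$, and let $\omega_t=\mathbb E\,\rho_t^{\otimes2}$. For $t\ge2$ and $\gamma\le1$,*

$$\sum_vA_{\mathcal H_v}(\omega_t)\le C\gamma^{-2}[\mathsf S(\omega_t)-\mathsf S(\omega_{t-2})].$$

*Proof.* Apply the single-qubit channels $\Phi_{t,v}$ of each layer in the order $v=1,\dots,N$, and let $h_{t,v}\ge0$ be their entropy gains. Let $\tilde\omega$ be the image of $\omega_{t-1}$ under $\mathrm{CZ}$. Fix $v$, and put $\sigma=\big(\prod_{u\notin\Gamma[v]}\Phi_{t,u}\big)\tilde\omega$.

The group $\mathcal K_v'$ acts only on $\Gamma[v]$. By (12) and Lemma A.5,

$$A_{\mathcal K_v'}(\sigma)\le A_{\mathcal K'_v}(\tilde\omega)=A_{\mathcal K_v}(\omega_{t-1})\le C\gamma^{-2}h_{t-1,v}.$$

Next list $\Gamma[v]$ as $u_1<\dots<u_m$. Telescoping gives

$$A_{\mathcal K''_v}(\sigma)=\sum_iA_{\mathcal K_{u_i}}(\mathcal P_{u_1}\cdots\mathcal P_{u_{i-1}}\sigma).$$

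Since $\mathcal P_u\Phi_{t,u}=\mathcal P_u$, the state in term $i$ is obtained from the input of $\Phi_{t,u_i}$ by channels on qubits other than $u_i$. So that term is at most $C\gamma^{-2}h_{t,u_i}$.

The channels that take $\sigma$ to $\omega_t$ are absorbed by $\mathcal P_{\mathcal H_v}$ on both sides. Thus (12) and Lemma A.4 give

$$A_{\mathcal H_v}(\omega_t)\le A_{\mathcal H_v}(\sigma)\le C\gamma^{-2}\Big(h_{t-1,v}+\sum_{u\in\Gamma[v]}h_{t,u}\Big).$$

Sum over $v$. Each gain appears at most $\Delta+1$ times. ∎

### A classical particle system

Let $\mathcal X$ be the family of vertex sets $\eta$ with $|\eta|\equiv N\pmod2$, with the probability measure $\nu(\eta)\propto3^{|\eta|}$. Vertices in $\eta$ are *occupied*. To *flip* a pair $e$ of vertices is to pass to the symmetric difference $\eta\oplus e$. A flip changes $\nu$ by a factor of at most $9$. Write $\delta_eg(\eta)=g(\eta\oplus e)-g(\eta)$, and fix a spanning tree $\mathcal T$ of $\Gamma$.

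**Lemma A.7.** *Every $g:\mathcal X\to\mathbb R$ satisfies $\operatorname{Ent}_\nu(g^2)\le C\sum_{e\in\mathcal T}\nu[(\delta_eg)^2]$.*

*Proof.* The vertices of a tree can be ordered so that consecutive ones are at distance at most three [23]. Number the vertices of $\mathcal T$ in this way, and view $\eta$ as a bit string. Let $\nu'$ be the law on $\mathcal X$ under which $\eta_1,\dots,\eta_{N-1}$ are independent with mean $3/4$. Then $\frac13\le\nu/\nu'\le3$.

We sample $\nu'$ from independent fair bits $(x_i,y_i)_{i<N}$, working modulo two. Set $s_0=0$ and $s_N=N$. For $0<i<N$, set $s_i=y_i$ if $x_i=1$, and $s_i=s_{i-1}+1$ otherwise. Finally set $\eta_i=s_i-s_{i-1}$.

Changing $x_i$ or $y_i$ either preserves $\eta$ or flips $\{i,j\}$. Here $j$ is the first index after $i$ with $x_j=1$, or $j=N$ if there is none. The pairs $(x_k,\eta_k)_{k<N}$ are independent, and $\Pr[x_k=0\mid\eta_k]\le2/3$. So, given $\eta$, a particular value of $j$ has probability at most $(2/3)^{j-i-1}$. Inequality (2) and the comparison of $\nu$ with $\nu'$ give

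$$\operatorname{Ent}_\nu(g^2)\le9\sum_{i<j}(2/3)^{j-i-1}\,\nu[(\delta_{\{i,j\}}g)^2].$$

Flip $\{i,j\}$ by flipping, in order, the at most $3(j-i)$ edges of the tree path from $i$ to $j$. Each intermediate set differs from $\eta$ in two places. By Cauchy–Schwarz,

$$\nu[(\delta_{\{i,j\}}g)^2]\le27(j-i)\sum_{e\text{ on the path}}\nu[(\delta_eg)^2].$$

An edge on this path lies on the path from $k$ to $k+1$ for some $i\le k<j$. For a given edge there are $O(1)$ such $k$, and hence $O(m)$ such pairs with $j-i=m$. The lemma follows because $\sum_mm^2(2/3)^m<\infty$. ∎

Call the flip of an edge $e$ of $\Gamma$ *legal at $\eta$* if some endpoint $v$ of $e$ has one of these properties:

- the degree of $v$ is odd;
- both $\eta$ and $\eta\oplus e$ meet $\Gamma[v]$.

Put $\mathcal E_e(g)=\nu[\mathbf 1_{e\text{ legal}}(\delta_eg)^2]$ and $\mathcal E(g)=\sum_{e\in\Gamma}\mathcal E_e(g)$. The next proof is a path argument of the kind used for kinetically constrained models [24].

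**Lemma A.8.** *Let $q=g^2\nu$ be a probability measure with $g\ge0$. Suppose that $q(\eta\cap F=\emptyset)\le2^{-|F|}$ for every vertex set $F$. For each integer $1\le r\le N-1$,*

$$\operatorname{Ent}_\nu(g^2)\le Cr\,\mathcal E(g)+CN2^{-r}. \tag{14}$$

*If $\Gamma$ is $d$-odd, then $\operatorname{Ent}_\nu(g^2)\le C_d\,\mathcal E(g)$, where $C_d$ depends only on $d$ and $\Delta$.*

*Proof.* First split $\mathcal T$ into edge-disjoint subtrees with between $r$ and $3r$ edges. To do so, root $\mathcal T$ and take a deepest vertex with at least $r$ edges below it. Each of its branches has at most $r$ edges, so we can cut off branches with a total of between $r$ and $2r$ edges. Repeat until fewer than $r$ edges remain, and add these to the last piece.

Fix an edge $e$ in a piece $\mathcal T'$. Call $\eta$ *good* if some vertex of $\mathcal T'$ outside $e$ is occupied, and *bad* otherwise. Flipping $e$ preserves badness, so

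$$\nu[\mathbf 1_{\rm bad}(\delta_eg)^2]\le10\,q(\text{bad})\le20\cdot2^{-r}. \tag{15}$$

For good $\eta$, let $x_0\notin e$ be an occupied vertex of $\mathcal T'$ nearest to $e$ in $\mathcal T'$, with ties broken in a fixed order. Let $x_0,\dots,x_{k+1}$ be the path in $\mathcal T'$ that ends with $e=\{x_k,x_{k+1}\}$. The vertices $x_1,\dots,x_{k-1}$ are unoccupied. For $1\le j\le m=\lfloor k/2\rfloor+1$, define

$$e_j=\{x_{2j-1},x_{2j}\}\ \text{ if $k$ is odd},\qquad e_j=\{x_{2j-2},x_{2j-1}\}\ \text{ if $k$ is even}.$$

Then $e_m=e$, and flipping $e_1,\dots,e_m,e_{m-1},\dots,e_1$ takes $\eta$ to $\eta\oplus e$. Every step is legal. A flip of $\{x_i,x_{i+1}\}$ with $i\ge1$ occurs while $x_{i-1}$ is occupied, and a flip of $\{x_0,x_1\}$ only moves a particle along that edge.

Put $\eta^j=\eta\oplus e_1\oplus\dots\oplus e_{j-1}$. Cauchy–Schwarz with weights $j^2$ gives

$$(\delta_eg(\eta))^2\le4\sum_{j\le m}j^2(\delta_{e_j}g(\eta^j))^2+4\sum_{j<m}j^2(\delta_{e_j}g(\eta^j\oplus e))^2. \tag{16}$$

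We have $|\eta^j|\ge|\eta|+2(j-2)$. So $\nu(\eta)$ is at most $9^{3-j}$ times each of $\nu(\eta^j)$ and $\nu(\eta^j\oplus e)$.

Moreover, each triple $(j,e_j,\eta^j)$ arises from at most $2\Delta$ sets $\eta$. This is clear for $j=1$. For $j\ge2$, the index $j$ and the position of $e_j$ leave two possible values of $k$. Given $k$, the vertex $x_1$ is the only vertex of $\mathcal T'$ at distance $k-1$ from $e$ that is occupied in $\eta^j$. There are then at most $\Delta$ choices for $x_0$, and the path determines $\eta$.

Summing (16) therefore gives

$$\nu[\mathbf 1_{\rm good}(\delta_eg)^2]\le16\Delta\sum_{j\ge1}j^29^{3-j}\sum_{e'\in\mathcal T'}\mathcal E_{e'}(g).$$

Add (15), sum over the at most $3r$ edges of each piece, and apply Lemma A.7. This proves (14).

Now suppose that $\Gamma$ is $d$-odd, and let $e\in\mathcal T$. Take a shortest path $y_0,\dots,y_k$ in $\Gamma$ from the set of odd-degree vertices to $e$, so that $k\le d$. If $k=0$, the flip of $e$ is always legal. Otherwise use the procedure above, with this path and $e$ in place of $\mathcal T'$. When $y_0,\dots,y_{k-1}$ are all unoccupied, also flip $\{y_0,y_1\}$ before and after the procedure. These two flips are legal because $y_0$ has odd degree.

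This flips $e$ in at most $d+3$ legal steps, all on a fixed set of at most $d+2$ vertices. So $\nu[(\delta_eg)^2]$ is at most $C_d$ times the sum of $\mathcal E_{e'}(g)$ over $e$ and the edges of the path. Each $e'$ is used by a bounded number of edges $e$, and Lemma A.7 applies again. ∎

We now connect this system to two-copy states. The two copies of a qubit split into the singlet state $|s\rangle$ and a three-dimensional triplet space. Let $\Pi_\eta$ project onto triplets on $\eta$ and singlets elsewhere. The symmetric subspace is the range of $\sum_{\eta\in\mathcal X}\Pi_\eta$. Let $\omega_*$ be its maximally mixed state, so that $\operatorname{Tr}[\Pi_\eta\omega_*]=\nu(\eta)$.

**Lemma A.9.** *Let $\omega$ be a mixture of states $\psi\otimes\psi$ with $\psi$ pure. Put $q(\eta)=\operatorname{Tr}[\Pi_\eta\omega]$ and $g=\sqrt{q/\nu}$. Then $q$ satisfies the hypothesis of Lemma A.8, and*

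$$D(\omega\|\omega_*)\le\sum_vA_{\mathcal H_v}(\omega)+\operatorname{Ent}_\nu(g^2),\qquad \mathcal E(g)\le C\sum_vA_{\mathcal H_v}(\omega).$$

*Proof.* Let $|s_F\rangle$ be the product of singlets on $F$, and let $\psi_F$ be the reduced state on $F$. The hypothesis follows from

$$\langle s_F|\psi_F\otimes\psi_F|s_F\rangle\le\langle s_F|\psi_F\otimes I|s_F\rangle=2^{-|F|}.$$

Let $\mathcal P=\prod_v\mathcal P_v$. Then $\mathcal P\omega=\sum_\eta q(\eta)3^{-|\eta|}\Pi_\eta$, so

$$D(\omega\|\omega_*)=\mathsf S(\mathcal P\omega)-\mathsf S(\omega)+\operatorname{Ent}_\nu(g^2).$$

Telescoping and (12) bound the entropy difference by $\sum_vA_{\mathcal K_v}(\omega)\le\sum_vA_{\mathcal H_v}(\omega)$. This proves the first inequality.

The channel $\mathcal P_{\mathcal H_v}$ commutes with $\mathcal P$. Hence $\mathcal P_{\mathcal H_v}\mathcal P\omega=\sum_\eta q_v(\eta)3^{-|\eta|}\Pi_\eta$ for some law $q_v=g_v^2\nu$ with $g_v\ge0$. By (12),

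$$A_{\mathcal H_v}(\omega)\ge D(q\|q_v)\ge\nu[(g-g_v)^2]. \tag{17}$$

We claim that $g_v$ is unchanged by any flip of $e=\{v,w\}$ that is legal on account of $v$. Given the claim, $\mathcal E_e(g)\le20\sum_{v\in e}\nu[(g-g_v)^2]$, and (17) finishes the proof.

For a matrix $M$, put $|M\rangle=(M\otimes I)|s\rangle^{\otimes N}$. If $P$ is a Pauli string with support $\eta\in\mathcal X$, then $|P\rangle$ lies in the range of $\Pi_\eta$. It is therefore an eigenvector of $\mathcal P_{\mathcal H_v}\mathcal P\omega$, with eigenvalue a fixed multiple of $g_v(\eta)^2$.

Let $G$ be a Pauli string with support $\Gamma[v]$, let $m=|\Gamma[v]|$, and let $U=e^{-i\pi G/4}\in\mathcal H_v$. Moving a non-identity Pauli matrix across a singlet changes its sign. Thus $U^{\otimes2}|P\rangle$ equals $|UPU^{-1}\rangle$ for odd $m$, and $|UPU\rangle$ for even $m$.

Put $T=\eta\cap\Gamma[v]$, and let $J\subseteq T$ be the set where the letters of $P$ and $G$ differ. If $|J|\equiv m\pmod 2$, then $U^{\otimes2}|P\rangle=-i|GP\rangle$ in both cases. Consequently $g_v$ is invariant under (10) and (11) whenever $|J|\equiv|J'|\equiv m\pmod2$. We check that these steps include every legal flip. By symmetry, it suffices to create a pair on $e$ and to move a particle along $e$ from one endpoint $x$ to the other endpoint $y$.

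- *Even degree, so $m$ is odd.* To move a particle, use (11) with $J=\{x\}$ and $J'=\{y\}$. For a legal creation there is an occupied $u\in\Gamma[v]\setminus e$. Use $J=\{u\}$ and $J'=\{u\}\cup e$.
- *Odd degree, so $m$ is even.* With $J=\emptyset$, step (11) creates any pair in the star, and its reverse removes any pair. If $m=2$, step (10) with $J=\emptyset$ moves the particle. Otherwise pick $u\in\Gamma[v]\setminus e$. If $u$ is occupied, remove $\{u,x\}$ and then create $\{u,y\}$. If it is not, perform these two steps in the opposite order.

This proves the claim. ∎

## B Proof of Theorem 4.1

Write $G_{\ell,v}=u_\ell\cdot(X,Y)$ with unit vectors $u_\ell\in\mathbb R^2$. The $2\times2$ matrix $\sum_\ell u_\ell u_\ell^{\mathsf T}$ has trace $L$, so $\sum_{k,\ell}(u_k\cdot u_\ell)^2\ge L^2/2$. Hence some $k$ satisfies

$$\sum_{\ell<k}(u_k\cdot u_\ell)^2\ge\frac{L-2}4\ge\frac L8. \tag{18}$$

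In the last two layers, center $R_Y$ at $\pi/4$ where $P$ has the letter $X$, and center $R_X$ at $\pi/4$ where it has the letter $Y$. Set $\mu_{k,v}=\pi/4$, and set all other centers to zero.

Pass $P$ backward through the averaged circuit, using Lemma A.1. Up to a sign and powers of $\lambda$, it equals $Z_T$ after the last two layers. At layer $k$, its factor on $v$ becomes $w\cdot(X,Y)$ for a unit vector $w\perp u_k$.

From then on, the CZ layers only toggle factors $Z$ on $\Gamma(v)$. Each averaged gate on $v$ multiplies the component of $w$ orthogonal to its axis by $\lambda$. So $w$ moves by at most $2\gamma^2L\le1/8$ in total.

Differentiating the gate $(\ell,v)$, for $\ell<k$, replaces the factor on $v$ by $\pm2\lambda\det(u_\ell,w)Z$. The operator is then a multiple of a $Z$-string, and this string has expectation $\pm1$ in the input. The support always lies in $T\cup\Gamma(v)$, so there are at most $(S+\Delta)(L+2)$ factors $\lambda$. Their product is at least $e^{-1/8}$. Therefore

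$$|\mathbb E\,\partial_{\ell,v}f_P|\ge2e^{-1/8}\big(|u_k\cdot u_\ell|-\tfrac18\big).$$

By (18) and the triangle inequality,

$$\|\mathbb E\nabla f_P\|\ge2e^{-1/8}\big(8^{-1/2}-8^{-1}\big)\sqrt L\ge\sqrt{L/8}.$$

This computation involves only the centers on $T\cup\Gamma(v)$, so it applies simultaneously to strings for which these sets are disjoint. Lemma A.2 completes the proof. ∎

## C Proof of Theorem 4.2

Choose adjacent $a,b\in\Lambda$. Put $(Z_*,X_*)=(Z_a,X_a)$ if $P$ has odd weight, and $(Z_*,X_*)=(Z_aZ_b,X_aZ_b)$ otherwise. By Lemma A.3, there are products $W_1,W_2$ of $O(n)$ Clifford moves with $W_1^\dagger PW_1=\pm X_*$ and $W_2^\dagger Z_*W_2=\pm Q$.

Center $B_L$ at zero. Going from the output to the input, let the remaining blocks realize, in order:

1. the unitary $W_1$;
2. $m$ pairs of idle blocks;
3. at most one further idle block;
4. the unitary $W_2$.

Since $L\ge Cn$, the count can be made exact with $m\ge L/4$.

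All centers are multiples of $\pi/4$. By Lemma A.1, an averaged gate acts on a Pauli string as the gate at the center does, with an extra factor $\lambda$ if its generator anticommutes with the string.

In each idle pair $\mathrm{CZ}\,B'\,\mathrm{CZ}\,B$, the string reaches $B$ as a multiple of $X_*$. Differentiating the $R_Y$ gate of $B$ on $a$ turns $X_*$ into $2\lambda Z_*$. The remaining idle blocks preserve $Z_*$ up to powers of $\lambda$, and $W_2$ maps it to $\pm Q$.

In the idle blocks the weight of the string is at most $\Delta+1$. In the other $O(n)$ layers it is $O(n)$. Each of the $m$ derivatives therefore satisfies

$$|\mathbb E\,\partial_jf_P|\ge2\lambda^{C(L+n^2)}|\operatorname{Tr}[Q\rho_{\rm in}]|.$$

Sum the squares and apply Lemma A.2. ∎

## D Proof of Theorem 4.3

Let $\Lambda$ be the given connected set, and let $k=3^h$ be the largest power of three that is at most $\sqrt n$. We divide the circuit into idle blocks, then $O(kn)$ cooling blocks, and then a graph circuit of depth $L'=\lfloor\frac12\min\{L,\gamma^{-2}\}\rfloor$. For large $n$, these stages fit into depth $L$, and $L'$ meets the depth condition of Theorem 4.2.

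**Idle stage.** A diagonal state commutes with $\mathrm{CZ}$, and each averaged rotation multiplies the $Z$ component of its qubit by $\lambda$. The averaged state after this stage is therefore $\big(\frac{I+\epsilon Z}2\big)^{\otimes N}$, with

$$\epsilon\ge e^{-4\gamma^2L}\ge n^{-1/8}.$$

**Cooling stage.** On any three qubits of $\Lambda$, let

$$M=|011\rangle\langle100|+|100\rangle\langle011|=\tfrac14(XXX-XYY+YXY+YYX).$$

Up to phases, $e^{-i\pi M/2}$ exchanges $|011\rangle$ and $|100\rangle$ and fixes the other basis states. It thus writes the majority of the three bits into the first.

The four strings in $M$ commute and have odd weight. By Lemma A.3, a rotation about any one of them has the form $We^{-i\phi Z_a}W^\dagger$ and takes $O(n)$ moves. So the majority gate is realized exactly by the center of $O(n)$ blocks.

Apply $h$ levels of majority gates to each of two disjoint groups of $k$ qubits in $\Lambda$. This uses $O(kn)$ blocks. With exact gates, one level maps the polarization $x$ to $(3x-x^3)/2$. This value is at least $x$ on $[0,1]$, and at least $\frac{11}8x$ on $[0,\frac12]$. Since $\frac{\ln(11/8)}{2\ln3}>\frac18$, we have

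$$(11/8)^h\epsilon\ge\tfrac8{11}\,n^{\ln(11/8)/(2\ln3)}\,n^{-1/8}>\tfrac12.$$

The two output qubits $u,w$ are therefore independent, each with polarization at least $1/2$. Put $Q=Z_u$ if $P$ has odd weight, and $Q=Z_uZ_w$ otherwise. With exact cooling gates, $Q$ has expectation at least $1/4$.

Now replace the exact cooling gates by the averaged ones, one at a time, starting from the input side. In each replacement, $Q$ has been evolved backward through exact gates only. It thus has norm one and is supported within distance two of $\Lambda$. Gates outside this region cause no error. By Lemma A.1, each of the $O(kn^2)$ gates inside it causes an error of at most $2\gamma^2$. The total error is

$$O(\gamma^2n^{5/2})=O(n^{-1/2}\ln n)\le\tfrac18$$

for large $n$. So the averaged state $\bar\rho$ after cooling satisfies $\operatorname{Tr}[Q\bar\rho]\ge1/8$.

**Final stage.** By independence and linearity, the mean derivatives in the last $L'$ layers are those of a graph circuit with input $\bar\rho$. Also $\gamma^2(L'+n^2)\le1$. Theorem 4.2 gives a center for these layers with $\|\mathbb E\nabla f\|^2\ge e^{-C}L'o_P^2/64$, which is (8). ∎

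## E Proof of Theorem 4.4

Subtracting a multiple of the identity makes $O$ traceless and at most doubles its norm. We bound $\mathbb Ef^2$ for traceless $O$. By convexity, we may assume that the input is pure.

The states $\omega_t$ of Lemma A.6 then lie in the symmetric subspace. Hence $D_t:=D(\omega_t\|\omega_*)=\mathsf S(\omega_*)-\mathsf S(\omega_t)$. This sequence is nonincreasing, and $D_0\le2N$. Lemmas A.9, A.8 and A.6 give

$$D_t\le K(D_{t-2}-D_t)+\varepsilon\qquad(t\ge2).$$

In general, $(K,\varepsilon)=(Cr\gamma^{-2},\,CN2^{-r})$ for any integer $1\le r\le N-1$. On a $d$-odd graph we may instead take $(K,\varepsilon)=(C_d\gamma^{-2},0)$. Rearranging gives $D_t-\varepsilon\le\frac K{K+1}(D_{t-2}-\varepsilon)$, and so

$$D_L\le2Ne^{-\lfloor L/2\rfloor/(K+1)}+\varepsilon.$$

In the general case, choose $r=\min\{N-1,\lceil\sqrt{\gamma^2L}\,\rceil\}$. Both cases then give $D_L\le CNe^{-c\min\{\tau,N\}}$ with the stated value of $\tau$.

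For traceless $O$, we have $\operatorname{Tr}[O^{\otimes2}\omega_*]=\frac{\operatorname{Tr}O^2}{2^N(2^N+1)}\le2^{-N}\|O\|^2$. Pinsker's inequality now gives

$$\operatorname{Var}f\le\mathbb Ef^2=\operatorname{Tr}[O^{\otimes2}\omega_L]\le\|O\|^2\big(2^{-N}+\sqrt{2D_L}\big),$$

which is the first inequality in (9).

For the second, fix all parameters except $\theta_j=\mu_j+\xi$. Then $f=a_0+a_1\cos2\xi+a_2\sin2\xi$, and

$$\operatorname{Var}_\xi f=\tfrac12a_1^2(1-\lambda^2)^2+\tfrac12a_2^2(1-\lambda^4),\qquad \mathbb E_\xi(\partial_jf)^2=2a_1^2(1-\lambda^4)+2a_2^2(1+\lambda^4).$$

Comparing coefficients, and using $\coth x\le1+1/x$ and $\gamma\le1$, we obtain

$$\mathbb E_\xi(\partial_jf)^2\le4\coth(2\gamma^2)\operatorname{Var}_\xi f\le6\gamma^{-2}\operatorname{Var}_\xi f.$$

The mean of $\operatorname{Var}_\xi f$ over the other parameters is at most $\operatorname{Var}f$. Summing over the $2NL$ parameters completes the proof. ∎
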